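# Landscape analysis at infinity for shallow neural networks: Divergence is benign for affine but not for quadratic target functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unbounded gradient flow trajectories for shallow polynomial neural networks (PNNs) with $h$ hidden neurons, one-dimensional input and output, and a monomial activation of degree $d$. For a non-constant affine target function and $h<d$, the loss is known to tend to zero only if the parameters diverge. Our first main result proves the converse, for every degree, every width, and every initial value: if the parameters diverge, then the loss tends to zero. This holds although the loss can have positive asymptotic critical values, and it extends to gradient descent with the Armijo rule. Our second main result shows that arbitrarily little curvature in the target destroys this property. For every $d\ge4$, every $h\ge2$, and every quadratic target whose derivative has no zero on the data interval, gradient flow diverges at a positive loss from an open set of initial values, while the infimum of the loss is zero. Both results cover true and empirical losses.

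**Contents.** 1 Introduction · 2 The loss function and its gradient flow · 3 Sign changes and non-real zeros · 4 Determination of critical points at infinity for affine target functions · 5 Benign divergence for affine target functions · 6 Traps at infinity for quadratic target functions

## 1 Introduction

A list of the critical points of a loss function describes where bounded gradient flow trajectories end. In the training of neural networks, however, trajectories are often unbounded, because the set of realization functions is not closed. For networks with monomial activations this is the non-closedness of sets of tensors of bounded rank [6, 9].

Ibragimov, Mukhammadiev, and Salimova [10] studied shallow PNNs with a non-constant affine target function. They classified all critical points for the cubic activation. They also showed that, if the width is smaller than the activation degree, then *vanishing loss forces divergence*. We ask the opposite question:

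> *Does divergence force vanishing loss?*

If it does, then every failure of training is accounted for by a critical point. If it does not, then there are traps which no classification of critical points can detect.

General theory leaves this open. Kranz, Gallon, Dereich, and Jentzen [12] prove that along a divergent trajectory the loss $\mathcal L$ tends to an *asymptotic critical value*, that is, a limit of $\mathcal L(\theta_n)$ with $|\theta_n|\to\infty$ and $|\theta_n|\,|\nabla\mathcal L(\theta_n)|\to0$. They deduce that the loss tends to its infimum if it starts within an unspecified distance of it. Do, Jentzen, and Kuckuck [7] prove that divergent trajectories converge in direction. Josz and Li [11] exclude local minima at infinity when all trajectories are bounded, which is not the case here.

On the negative side, Martinelli et al. [13] found channels to infinity along which two neurons merge. Their evidence consists of experiments, an expansion of the loss, and a two-neuron example. Grill, Kohn, and Marchetti [9] show that, for PNNs of width two and a full-dimensional set of targets, the best approximation is such a merged pair. Arjevani et al. [2] give, for even degrees and suitable targets, initial values from which the flow of an arbitrarily wide PNN either diverges or converges to a non-optimal point. For divergence in other model classes see [17].

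Below, $d\ge2$ and $h\ge1$ are integers, and $\mu$ is a finite Borel measure on $\mathbb R$ with finite moments up to order $2d$ and at least $d+2$ points in its support. For $\theta=(w,b,v,c)\in\mathbb R^h\times\mathbb R^h\times\mathbb R^h\times\mathbb R$ and a polynomial $f$ of degree at most $d$ we put

$$\mathcal N^\theta(x)=c+\sum_{i=1}^h v_i(w_ix+b_i)^d,\qquad \mathcal L(\theta)=\int|\mathcal N^\theta-f|^2\,\mathrm d\mu. \tag{1.1}$$

The loss in [10] corresponds to Lebesgue measure on an interval. A *trajectory* is a solution $\Theta\colon[0,\infty)\to\mathbb R^{3h+1}$ of $\dot\Theta_t=-\nabla\mathcal L(\Theta_t)$.

### 1.1 First main result: Divergence forces zero loss for affine target functions

**Theorem 1.1.** *Let $f$ be affine and non-constant. Then the following hold.*

1. *For every $\lambda>0$ there exist $\kappa\in(0,1)$ and $C,\varepsilon>0$ such that all $\theta$ with $\lambda<\mathcal L(\theta)<\lambda+\varepsilon$ satisfy*
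$$(\mathcal L(\theta)-\lambda)^\kappa\le C\,(1+|\theta|)\,|\nabla\mathcal L(\theta)|. \tag{1.2}$$
2. *Every trajectory either converges to a critical point or satisfies $|\Theta_t|\to\infty$ and $\mathcal L(\Theta_t)\to0$.*
3. *The loss tends to zero along every unbounded gradient descent sequence which obeys the Armijo condition.*
4. *If $h<d$, then a trajectory satisfies $|\Theta_t|\to\infty$ if and only if $\mathcal L(\Theta_t)\to0$.*
5. *If $d$ is even, then $\mathcal L(\Theta_t)\to0$ for every trajectory which starts below the loss of the best constant function.*

Theorem 1.1 collects Proposition 5.2, Theorem 5.3, and Corollary 5.4. It needs no overparameterization and excludes no null set of initial values.

It also turns the static classification of [10] into a statement about all trajectories. For $d=3$, $f(x)=x$, and Lebesgue measure on $[0,1]$, the positive critical values are $\frac1{75}$, $\frac7{300}$, and $\frac1{12}$ by [10, Theorem 1.2 and Figure 1.1]. Hence, at every width, the loss tends to zero as soon as it drops below $\frac1{75}$, and this threshold is optimal.

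The theorem cannot be proved by ruling out positive asymptotic critical values, since these exist (Example 4.3). We show instead that the flow cannot approach them from above while escaping. Inequalities of the form (1.2) go back to D'Acunto and Grandjean [5]. They obtain an exponent $\kappa\le1$ for general semialgebraic functions and use $\kappa<1$ to control the flow. Our contribution is the strict inequality $\kappa<1$, which can fail on the other side of the level $\lambda$.

### 1.2 Second main result: Traps at infinity at every width

**Theorem 1.2.** *Let $d\ge4$ and let $\mu$ be supported in a compact interval $I$. Then there is an open set $\mathcal U$ of polynomials of degree at most $d$ with the following properties.*

1. *$\mathcal U$ contains every polynomial of degree two whose derivative has no zero in $I$.*
2. *$\mathcal U$ contains realization functions of width two arbitrarily close to any non-constant affine function.*
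3. *For every $f\in\mathcal U$ there is a polynomial $N^*\ne f$ such that, for every $h\ge2$, all trajectories starting in some non-empty open subset of $\mathbb R^{3h+1}$ satisfy*
$$\mathcal N^{\Theta_t}\to N^*,\qquad \lim_{t\to\infty}\mathcal L(\Theta_t)>0,\qquad |\Theta_t|\asymp(1+t)^{1/(2d+4)}.$$

Theorem 1.2 is proved in Subsection 6.4. For the targets in item 1 the infimum of the loss is zero at every width $h\ge2$, and for those in item 2 it is attained. For $h>d$ there are not even spurious valleys [16]. Nevertheless, under any initialization with a positive density, gradient flow escapes to infinity at a non-optimal loss with positive probability. We do not estimate this probability.

The escape uses the merging mechanism described in [13]. What is new is that such a channel exists for every target in item 1 and every data distribution on $I$, and that it provably attracts an open set however many neurons are added. The additional neurons stay near one of the two merging neurons, in the spirit of the neuron duplication of Fukumizu and Amari [8].

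### 1.3 Structure of the article

Section 2 expresses the gradient through a polynomial attached to the residual. Section 3 contains two classical rules of signs. Section 4 uses them to describe the critical points at infinity for affine targets, and Section 5 deduces Theorem 1.1. Section 6 proves Theorem 1.2 and depends only on Section 2.

### 1.4 Notations employed throughout the article

- $|\cdot|$ is the Euclidean norm, while $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$.
- $\mathcal P_d$ is the space of real polynomials of degree at most $d$. On it, $\|\cdot\|$ is a norm.
- Zeros are counted with multiplicity unless they are called distinct. A *sign change* of a non-zero polynomial is a real zero of odd multiplicity, counted once.
- $A\asymp B$ means that $A/B$ lies between two positive constants.
- As in [10], a neuron with $w_i\ne0$ has *slope* $a_i=v_iw_i^d$ and *pivot* $p_i=-b_i/w_i$. It contributes $a_i(x-p_i)^d$ to $\mathcal N^\theta$.

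## 2 The loss function and its gradient flow

This section fixes the framework and records the facts about $\nabla\mathcal L$ used in both main proofs.

**Setting 2.1.** Let $d,h,\mu,f,\mathcal N,\mathcal L$ be as in (1.1), and write $u_i=(w_i,b_i)$. For $r\in\mathcal P_d$ define

$$\hat r(w,b)=\langle r,(wx+b)^d\rangle,\qquad g_r(p)=\hat r(1,-p)=\langle r,(x-p)^d\rangle.$$

**Lemma 2.2 (Gradient).** *Assume Setting 2.1 and let $r=\mathcal N^\theta-f$. Then*

$$\partial_c\mathcal L=2\langle r,1\rangle,\qquad \partial_{v_i}\mathcal L=2\hat r(u_i),\qquad \nabla_{u_i}\mathcal L=2v_i\nabla\hat r(u_i), \tag{2.1}$$

$$u_i\cdot\nabla_{u_i}\mathcal L=d\,v_i\partial_{v_i}\mathcal L,\qquad 2\langle r,\mathcal N^\theta\rangle=c\,\partial_c\mathcal L+\sum_iv_i\partial_{v_i}\mathcal L. \tag{2.2}$$

*If $w_i\neq0$, then*

$$v_i\partial_{v_i}\mathcal L=2a_ig_r(p_i),\qquad w_i\partial_{b_i}\mathcal L=-2a_ig_r'(p_i). \tag{2.3}$$

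*Proof of Lemma 2.2.* Differentiating (1.1) gives (2.1). The remaining identities follow because $\hat r$ is homogeneous of degree $d$. ∎

**Lemma 2.3 (Gradient flow).** *Assume Setting 2.1. Every initial value determines a unique trajectory. Along it, $\mathcal L$ is non-increasing and each $|u_i|^2-dv_i^2$ is constant. The trajectory either converges to a critical point or satisfies $|\Theta_t|\to\infty$.*

*Proof of Lemma 2.3.* The identity $\frac{\mathrm d}{\mathrm dt}\mathcal L(\Theta_t)=-|\dot\Theta_t|^2$ gives $|\Theta_t-\Theta_0|^2\le t\,\mathcal L(\Theta_0)$, so solutions exist for all $t\ge0$. The conservation law follows from (2.2). The last assertion is Łojasiewicz's theorem, which holds for every real analytic function [1, Theorem 2.2]. ∎

## 3 Sign changes and non-real zeros

The two lemmas below are versions of the variation diminishing property of the kernel $(x-p)^n$ and of Sylvester's rule of signs [14, 15]. We include proofs of the forms we need. The use of such rules for sums with coalescing nodes is familiar from Braess's theory of $\gamma$-polynomials [4].

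**Lemma 3.1.** *Let $0\le k\le n$, and let $\chi$ be a signed measure on $\mathbb R$ with finite moments up to order $n$. Suppose that, for some real $x_1,\dots,x_k$, the measure $\prod_j(x-x_j)\,\chi$ has constant sign and at least two points in its support. Then $g(p)=\int(x-p)^n\,\chi(\mathrm dx)$ is a non-zero polynomial with at least $n-k-1$ non-real zeros.*

*Proof of Lemma 3.1.* We use induction on $k$. For $k=0$ the degree of $g$ is $n$. If $n$ is even, then $g$ has no real zero. If $n$ is odd, then $g'$ has no real zero, so $g$ has exactly one.

For $k\ge1$, translate so that $x_k=0$. By induction, $\tilde g(p)=\int(x-p)^{n-1}x\,\chi(\mathrm dx)$ is non-zero and has at least $n-k-1$ non-real zeros. Moreover,

$$\frac{\mathrm d}{\mathrm dt}\bigl[t^ng(1/t)\bigr]=n\,t^{n-1}\tilde g(1/t).$$

Reversing the coefficients of a polynomial preserves the number of non-real zeros. By Rolle's theorem, differentiation does not increase it. The claim follows. ∎

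**Lemma 3.2.** *Let $\zeta_1,\dots,\zeta_J$ be distinct reals, let $0\le s_j\le n+1$, and put $S=\sum_js_j$. Let $S'\in\{S-1,S\}$ have the parity of $n$. Then every non-zero linear combination $q$ of the polynomials $(x-\zeta_j)^{n-k}$, $0\le k<s_j$, has at most $S'$ sign changes.*

*Proof of Lemma 3.2.* By taking finite differences, $q$ is a limit of sums $\sum_{i=1}^Sa_i(x-p_i)^n$ with distinct $p_i$ and non-zero $a_i$. Sign changes persist under small perturbations, so we may assume that $q$ is such a sum.

The cases $S=1$ and $S>n$ are immediate. Otherwise, Lemma 3.1 applies to the measure with masses $a_i$ at $p_i$, with some $k\le S-1$. Thus $q$ has at least $n-S$ non-real zeros. Their number is even, so it is at least $n-S'$. ∎

## 4 Determination of critical points at infinity for affine target functions

In this section we study sequences along which $(1+|\theta|)|\nabla\mathcal L|$ tends to zero while the loss does not. Proposition 4.2 shows that all neurons which contribute to the limit have one common limiting pivot. It also determines the sign on which Section 5 rests.

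### 4.1 Asymptotically critical sequences

**Setting 4.1.** Assume Setting 2.1 with $f$ affine and non-constant. Let $(\theta_n)$ be a sequence with

$$\delta_n:=(1+|\theta_n|)|\nabla\mathcal L(\theta_n)|\to0,\qquad r_n:=\mathcal N^{\theta_n}-f\to r\ne0.$$

Put $N=r+f$, $g_n=g_{r_n}$, and $g=g_r$. We suppress the index $n$ on the components of $\theta_n$. Assume that each unit vector $u_i/|u_i|$, read as $(0,1)$ if $u_i=0$, converges to some $e_i$. Call $i$ *singular* if $\nabla\hat r(e_i)=0$, and let $\Sigma$ be the set of singular indices.

By compactness, every sequence with $\delta_n\to0$ and $\mathcal L(\theta_n)\to\lambda\in(0,\infty)$ has a subsequence of this kind. We shall see that singular neurons have $w_i\ne0$ for large $n$. For polynomials $\psi$ in the variable $p$ we then put

$$\nu_n(\psi)=\sum_{i\in\Sigma}a_i\psi(p_i).$$

### 4.2 Collapse of the pivots and the sign of the cluster

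**Proposition 4.2 (Critical points at infinity).** *Assume Setting 4.1. Then the outer biases converge, and $|v_i||u_i|^d\to0$ for $i\notin\Sigma$. Moreover, one of the following holds.*

1. *$\Sigma=\emptyset$, and $N$ is the best constant approximation of $f$.*
2. *There are $\zeta\in\mathbb R$ and $s\in\{1,\dots,d-2\}$ with $s\equiv d\pmod2$ such that:*
   - *$g(p)=\beta(p-\zeta)^{s+1}+O((p-\zeta)^{s+2})$ with $\beta\neq0$, and $p_i\to\zeta$ for all $i\in\Sigma$;*
   - *$\nu_n$ converges pointwise to a functional $\nu$ which vanishes on all multiples of $(p-\zeta)^s$;*
   - *the number $m=\nu((p-\zeta)^{s-1})$ satisfies $m\beta<0$;*
   - *the monic polynomial $\omega_n$ formed from the $s$ complex zeros of $g_n'$ near $\zeta$ satisfies*
$$\sum_{i\in\Sigma}|a_i|\,|\omega_n(p_i)|=O(\delta_n). \tag{4.1}$$

*Proof of Proposition 4.2.* Changing the signs of $f$, $v$, and $c$ leaves $m\beta$ unchanged, so we assume $f'>0$.

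*Step 1: Non-singular neurons.* By (2.1) and (2.2), $\langle r,1\rangle=\langle r,N\rangle=0$. Hence $\langle r,f\rangle=-\|r\|^2$, and therefore $\langle r,x\rangle<0$. It follows that

$$\deg g=d-1,\quad\text{and the leading coefficient of $g$ has sign }(-1)^d. \tag{4.2}$$

It also follows that $\nabla\hat r(0,\pm1)\ne0$. For $i\in\Sigma$ we thus have $|w_i|\asymp|u_i|>0$ for large $n$, and by Euler's identity $p_i$ tends to a multiple real zero of $g$.

For $i\notin\Sigma$, (2.1) gives $|v_i||u_i|^{d-1}=O(|\nabla\mathcal L(\theta_n)|)$, so $|v_i||u_i|^d=O(\delta_n)$. Consequently,

$$\mathcal N^{\theta_n}=c+\sum_{i\in\Sigma}a_i(x-p_i)^d+O(\delta_n). \tag{4.3}$$

If $g$ has no multiple real zero, then $\Sigma=\emptyset$, the outer biases converge, and alternative 1 holds. From now on let $\zeta_1,\dots,\zeta_J$, with $J\ge1$, be the multiple real zeros of $g$, and let $t_j+1$ be their multiplicities.

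*Step 2: The limit functional.* Put $\omega=\prod_j(p-\zeta_j)^{t_j}$. By Hurwitz's theorem, $g_n'=\omega_nU_n$ with real monic polynomials $\omega_n\to\omega$ of the same degree as $\omega$, and $U_n\to g'/\omega$. The latter limit vanishes at no $\zeta_j$. Since $a_ig_n'(p_i)=O(\delta_n)$ by (2.3), we obtain (4.1).

Comparing coefficients in (4.3) shows that $\nu_n(p^k)$ converges for $0\le k\le d-1$. For an arbitrary polynomial $\psi$, write $\psi=Q_n\omega_n+R_n$ with $\deg R_n<\deg\omega\le d-2$. Both $Q_n$ and $R_n$ converge, and (4.1) gives $\nu_n(\psi)=\nu_n(R_n)+O(\delta_n)$. Hence $\nu=\lim\nu_n$ exists and vanishes on the multiples of $\omega$.

Thus $\nu$ is a linear combination of the functionals $\psi\mapsto\psi^{(k)}(\zeta_j)$, $0\le k<s_j$, where we choose $s_j\in\{0,\dots,t_j\}$ minimal. By (4.3), the outer biases converge to some $c_\infty$, and

$$N(x)=c_\infty+\nu\bigl(p\mapsto(x-p)^d\bigr). \tag{4.4}$$

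*Step 3: Counting zeros.* Let $Z\geq2$ be the number of real zeros of $g$, let $k$ be the number of sign changes of $r$, and put $S=\sum_js_j$. The polynomial $r$ is non-zero at two or more points of the support of $\mu$. So Lemma 3.1 applies to $\chi=r\mu$, and together with (4.2) it yields

$$Z\le k,\qquad Z\equiv d-1\pmod2.$$

In particular $k\ge2$, so $r''\ne0$. Since $f$ is affine, $r''=N''$. By (4.4) and Lemma 3.2 with $n=d-2$, the polynomial $r''$ has at most $S'$ sign changes, where $S'\le S$ and $S'\equiv d\pmod 2$. Hence $Z\le k\le S'+2$, and parity improves this to $Z\le S'+1$. We arrive at

$$S+J\le\sum_j(t_j+1)\le Z\le S'+1\le S+1.$$

Equality holds throughout. Therefore $J=1$, the number $s:=t_1=s_1=S'$ has the parity of $d$, and $\zeta:=\zeta_1$ is the only real zero of $g$. The minimality of $s_1$ gives $m\ne0$.

*Step 4: The sign.* The polynomial $g/(p-\zeta)^{s+1}$ has no real zero. By (4.2), the sign of $\beta$ is therefore $(-1)^d=(-1)^s$.

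Put $y=x-\zeta$ and $\ell=d-s+1$, which is odd and at least $3$. By (4.4),

$$N=c_\infty+\alpha y^\ell+O(y^{\ell+1}),\qquad \alpha=(-1)^{s-1}\tbinom d{s-1}m\ne0.$$

It remains to prove $\alpha>0$.

Let $D=\deg r$. Since $y^{\ell-2}$ divides $r''$, the polynomial $r''$ has at most $D-\ell+1=s-(d-D)$ distinct real zeros. This number is at most $k-2$. Indeed, $k\ge Z=s+1$, and if $D=d$, then $k\equiv d\equiv s\pmod 2$ forces $k\ge s+2$.

On the other hand, $r'$ has at least $k-1$ distinct real zeros. Between any two consecutive ones, $|r'|$ attains a positive maximum, which is a zero of $r''$. These maximum points therefore exhaust the real zeros of $r''$, and $\zeta$ is one of them. Since $r'=-f'+\ell\alpha y^{\ell-1}+O(y^\ell)$ with $f'>0$ and $\ell-1$ even, we conclude that $\alpha>0$. ∎

**Example 4.3.** Let $d=4$, $h=2$, and $f(x)=x$, and let $\mu$ be Lebesgue measure on $[-1,1]$. For small $\tau>0$, take $c=0$ and $w_i=|v_i|$ such that

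$$\mathcal N^\theta=\tfrac{\alpha}{8\tau}\bigl[(x+\tau)^4-(x-\tau)^4\bigr]=\alpha(x^3+\tau^2x).$$

The residual $r$ is odd, so $\partial_c\mathcal L=0$ and $g_r(p)=-4p\langle r,x^3\rangle-4p^3\langle r,x\rangle$. The condition $g_r'(\pm\tau)=0$ determines $\alpha=\frac75+O(\tau^2)$, and then $g_r(\pm\tau)=O(\tau^3)$. Lemma 2.2 and a direct computation give

$$|\theta|\to\infty,\qquad|\theta||\nabla\mathcal L(\theta)|=O(\tau^2),\qquad \mathcal L(\theta)=\tfrac8{75}\bigl(1-\tfrac{14}5\tau^2\bigr)+O(\tau^4).$$

Thus $\frac8{75}$ is an asymptotic critical value, and the analogue of (1.2) *below* this level fails for every $\kappa<1$.

## 5 Benign divergence for affine target functions

Proposition 5.1 shows that near a critical point at infinity the negative gradient does not point outwards, up to an error of lower order. Proposition 5.2 converts this into (1.2), and Theorem 5.3 integrates (1.2) along trajectories.

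### 5.1 The radial derivative at infinity

**Proposition 5.1.** *Assume Setting 4.1 and $|\theta_n|\to\infty$. Then $\theta_n\cdot\nabla\mathcal L(\theta_n)\ge-o(\delta_n)$.*

*Proof of Proposition 5.1.* Lemma 2.2 gives

$$\theta_n\cdot\nabla\mathcal L(\theta_n)=c\,\partial_c\mathcal L+(d+1)\sum_iv_i\partial_{v_i}\mathcal L,\qquad |v_i\partial_{v_i}\mathcal L|\le\min\{|v_i|,|u_i|\}\,|\nabla\mathcal L|.$$

Since $|\nabla\mathcal L(\theta_n)|=o(\delta_n)$, the convergent outer bias contributes $o(\delta_n)$. So does every neuron for which $|v_i||u_i|^d$ stays bounded, and in particular every non-singular neuron. By (2.3), it remains to treat alternative 2 of Proposition 4.2 and to prove

$$\nu_n(g_n)\ge-o(\delta_n). \tag{5.1}$$

Write $g_n=Q_n\omega_n+R_n$ with $\deg R_n<s$. The limit $g/(p-\zeta)^s$ of $Q_n$ vanishes at $\zeta$, so $Q_n(p_i)\to0$ for $i\in\Sigma$. From (2.3) and (4.1) we get

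$$\sum_{i\in\Sigma}|a_ig_n(p_i)|=O(\delta_n),\qquad \sum_{i\in\Sigma}|a_i|\,|g_n(p_i)-R_n(p_i)|=o(\delta_n). \tag{5.2}$$

*The case $s=1$.* It suffices to consider subsequences along which $\sum_{i\in\Sigma}|a_i|$ is bounded or tends to infinity. In the first case all $|v_i||u_i|^d$ are bounded, and we are done. In the second case (5.2) shows that the constant $R_n$ is $o(\delta_n)$. Then $\nu_n(g_n)=\nu_n(1)R_n+o(\delta_n)=o(\delta_n)$.

*The case $s\ge2$.* Write $R_n=\sum_{j<s}\varrho_j(p-\zeta)^j$. By (5.2) and $p_i\to\zeta$,

$$\sum_{j<s}\nu_n\bigl((p-\zeta)^{j+k}\bigr)\varrho_j=\begin{cases}\nu_n(g_n)+o(\delta_n),&k=0,\\ o(\delta_n),&1\le k<s.\end{cases}$$

The matrix of this system converges to a Hankel matrix whose entries are $m$ for $j+k=s-1$ and $0$ for $j+k\ge s$. This limit is invertible, and $\nu_n(g_n)=O(\delta_n)$. Solving the system yields

$$\nu_n(g_n)=m\varrho_{s-1}+o(\delta_n). \tag{5.3}$$

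Next we compute $\varrho_{s-1}$. Let $z_1,\dots,z_s$ be the zeros of $\omega_n$, and let $z_0\in\mathbb R$ be their mean. Put

$$y_k=z_k-z_0,\qquad \Delta=\max_k|y_k|,\qquad V=\sum_ky_k^2\in\mathbb R,\qquad g_n(z_0+y)=\sum_j\beta_jy^j.$$

Then $\Delta\to0$ and $\beta_{s+1}\to\beta$. We have $g_n'(z_0+y)=U_n(z_0+y)\prod_k(y-y_k)$ with $U_n(z_0)\to(s+1)\beta$. Since $\sum_ky_k=0$, comparing the coefficients of $y^{s-2}$ gives

$$(s-1)\beta_{s-1}=-\tfrac12(s+1)\beta V+o(\Delta^2).$$

The number $\varrho_{s-1}$ is the divided difference of $g_n$ at $z_1,\dots,z_s$. The divided difference of $y^j$ at $y_1,\dots,y_s$ is the complete symmetric polynomial of degree $j-s+1$ in these nodes. It vanishes for $j<s-1$, equals $1$, $0$, $V/2$ for $j=s-1,s,s+1$, and is $O(\Delta^3)$ for larger $j$. Hence

$$\varrho_{s-1}=\beta_{s-1}+\tfrac12\beta_{s+1}V+O(\Delta^3)=-\frac{\beta V}{s-1}+o(\Delta^2). \tag{5.4}$$

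Finally, the $z_k$ are almost real. Because the pivots are real, (4.1) implies

$$|\operatorname{Im}z_k|\cdot\Bigl|\nu_n\Bigl(\frac{\omega_n}{p-z_k}\Bigr)\Bigr|\le\sum_{i\in\Sigma}|a_i||\omega_n(p_i)|=O(\delta_n).$$

The second factor on the left tends to $|m|\ne0$, so $\operatorname{Im}z_k=O(\delta_n)$. Therefore

$$V=\sum_k|y_k|^2-2\sum_k(\operatorname{Im}z_k)^2\ge\Delta^2-O(\delta_n^2).$$

Combining this with (5.3), (5.4), and $m\beta<0$, we obtain

$$\nu_n(g_n)\ge\Bigl(\frac{|m\beta|}{s-1}-o(1)\Bigr)\Delta^2-o(\delta_n).$$

This proves (5.1). ∎

### 5.2 A one-sided Łojasiewicz inequality at infinity

We use two standard facts from semialgebraic geometry [3]. A semialgebraic family of non-empty sets admits a semialgebraic selection. A semialgebraic function of $\tau>0$ is given, for small $\tau$, by a convergent Puiseux series, which may be differentiated termwise.

**Proposition 5.2.** *Assume Setting 2.1 with $f$ affine and non-constant, and let $\lambda>0$. Then there are $\kappa\in(0,1)$ and $C,\varepsilon>0$ such that (1.2) holds whenever $\lambda<\mathcal L(\theta)<\lambda+\varepsilon$.*

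*Proof of Proposition 5.2.* The range of $\mathcal L$ is an interval which is unbounded above. We may assume that it contains $(\lambda,\infty)$, since otherwise the claim is vacuous for small $\varepsilon$. The function

$$\Psi(\tau)=\inf\{(1+|\theta|)|\nabla\mathcal L(\theta)|:\mathcal L(\theta)=\lambda+\tau\},\qquad\tau>0,$$

is semialgebraic. By its Puiseux expansion, either the claim holds or $\Psi(\tau)=O(\tau)$ as $\tau\downarrow0$.

Suppose the latter. Select a semialgebraic curve $\theta(\tau)$ with $\mathcal L(\theta(\tau))=\lambda+\tau$ and $(1+|\theta(\tau)|)|\nabla\mathcal L(\theta(\tau))|=O(\tau)$. Differentiating gives

$$\tau=\nabla\mathcal L(\theta(\tau))\cdot\tau\theta'(\tau). \tag{5.5}$$

If the curve is bounded near $0$, then $\tau\theta'(\tau)\to0$. The right side of (5.5) is then $o(\tau)$, which is impossible.

Otherwise $|\theta(\tau)|\to\infty$, and $\tau\theta'(\tau)=-q\,\theta(\tau)+o(|\theta(\tau)|)$ for some $q>0$. Choose $\tau_n\downarrow0$ such that $\theta_n=\theta(\tau_n)$ satisfies Setting 4.1. By (5.5) and Proposition 5.1,

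$$\tau_n=-q\,\theta_n\cdot\nabla\mathcal L(\theta_n)+o(\tau_n)\le o(\tau_n),$$

which is again impossible. ∎

### 5.3 The dichotomy for gradient flow and gradient descent

**Theorem 5.3 (Benign divergence).** *Assume Setting 2.1 with $f$ affine and non-constant.*

1. *Every trajectory either converges to a critical point or satisfies $|\Theta_t|\to\infty$ and $\mathcal L(\Theta_t)\to0$.*
2. *Let $\sigma>0$, $\eta_n>0$, and $\theta_{n+1}=\theta_n-\eta_n\nabla\mathcal L(\theta_n)$. Assume the Armijo condition $\mathcal L(\theta_{n+1})\le\mathcal L(\theta_n)-\sigma\eta_n|\nabla\mathcal L(\theta_n)|^2$ for all $n$. Then $(\theta_n)$ is bounded or $\mathcal L(\theta_n)\to0$.*

*Proof of Theorem 5.3.* In both cases the loss decreases to a limit $\lambda$. In view of Lemma 2.3, it suffices to prove boundedness when $\lambda>0$. If the value $\lambda$ is reached, the parameters are constant from then on. Otherwise (1.2) applies at all late times and gives

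$$\frac{|\nabla\mathcal L|}{1+|\theta|}\le C\,\frac{|\nabla\mathcal L|^2}{(\mathcal L-\lambda)^\kappa}.$$

For a trajectory and $t\ge t_0$ with $t_0$ large, it follows that

$$\log\frac{1+|\Theta_t|}{1+|\Theta_{t_0}|}\le\int_{t_0}^t\frac{|\dot\Theta_\tau|}{1+|\Theta_\tau|}\,\mathrm d\tau\le C\int_0^\varepsilon\xi^{-\kappa}\,\mathrm d\xi<\infty.$$

For the sequence, put $\xi_n=\mathcal L(\theta_n)-\lambda$. For large $n$,

$$\log\frac{1+|\theta_{n+1}|}{1+|\theta_n|}\le\frac{\eta_n|\nabla\mathcal L(\theta_n)|}{1+|\theta_n|}\le\frac C\sigma\,\frac{\xi_n-\xi_{n+1}}{\xi_n^\kappa}\le\frac C\sigma\int_{\xi_{n+1}}^{\xi_n}\xi^{-\kappa}\,\mathrm d\xi,$$

and the right side is summable. ∎

**Corollary 5.4.** *Items 4 and 5 of Theorem 1.1 hold.*

*Proof of Corollary 5.4.* For $h<d$ no realization function equals $f$, by [10, Theorem 1.1(ii)]. A convergent trajectory therefore has positive limiting loss, and item 4 follows from Theorem 5.3.

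For item 5, suppose that the limiting loss is positive. Then the trajectory converges to a critical point. Apply Proposition 4.2 to the constant sequence at this point. In alternative 2 all singular pivots equal $\zeta$, so $m\ne0$ forces $s=1$, and $d$ is odd. For even $d$ the limiting realization function is thus the best constant. This is impossible if the initial loss is smaller than the loss of that constant. ∎

**Remark 5.5.** For even $d$, divergence occurs on an open set at every width. Start below the loss of the best constant, with $v_i>0$ and $dv_i^2>|u_i|^2$ for all $i$. Such points exist because $\frac nd[(1+f'x/n)^d-1]\to f'x$ and neurons can be rescaled. As in [2], the conservation law keeps every $v_i$ above a positive constant. A network with positive outer weights is constant or strictly convex, so the trajectory cannot converge to a zero of $\mathcal L$. By item 5 of Theorem 1.1, it diverges with loss tending to zero.

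## 6 Traps at infinity for quadratic target functions

For affine targets, Proposition 4.2 forces $m\beta<0$. We now study clusters of order two with the opposite sign. Subsection 6.1 constructs them, and Subsections 6.2 to 6.4 show that they attract an open set at every width. Throughout this section we assume Setting 2.1 with $d\ge4$.

### 6.1 Existence and stability of traps

For $\zeta\in\mathbb R$ write $y=x-\zeta$ and $T_\zeta=\operatorname{span}\{1,y^{d-2},y^{d-1},y^d\}$.

**Definition 6.1.** A *trap* for $f$ consists of a number $\zeta$ and a polynomial $N^*=c^*+\alpha_0y^d+\alpha_1y^{d-1}$ such that $r^*=N^*-f$ satisfies

$$r^*\perp T_\zeta\qquad\text{and}\qquad\alpha_1\langle r^*,y^{d-3}\rangle>0.$$

**Lemma 6.2 (Existence).** *Let $\mu$ be supported in $I=[x_-,x_+]$. Then every polynomial of degree two whose vertex lies outside $I$ has a trap.*

*Proof of Lemma 6.2.* The existence of a trap is unaffected by reflecting the input, by multiplying $f$ by a non-zero number, and by adding a constant to $f$. It therefore suffices to find, for each $x_0<x_-$, one quadratic with vertex $x_0$ which has a trap.

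Fix $\zeta<x_-$, so that $y>0$ on $I$, and let $\Lambda=\{0,1,2,d-1,d\}$. Since $\dim T_\zeta=4$, some non-zero $r=\sum_{j\in\Lambda}k_jy^j$ is orthogonal to $T_\zeta$.

Suppose that $r$ has only $l\le3$ sign changes in the interior of $I$. Choose a non-zero combination $q$ of $l+1$ of the monomials spanning $T_\zeta$ which vanishes at these points. By Descartes' rule, these zeros are simple and are the only zeros of $q$ with $y>0$. Then $qr$ has constant sign on $I$ and at most $d$ distinct zeros there. This contradicts $\langle q,r\rangle=0$.

Hence $r$ has four sign changes in $I$. By Descartes' rule it has no further zero with $y>0$, and its five coefficients are non-zero and alternate in sign. In particular, the normalization $k_2=1$ determines $r$ uniquely, so $r$ depends continuously on $\zeta$. With this normalization, $k_1<0$, $k_{d-1}<0$, and $k_d>0$.

Now let $q=\sum_jq_jy^j$ be a non-zero combination of $1,y^{d-3},y^{d-2},y^{d-1},y^d$ which vanishes at the same four points. Its coefficients also alternate, so we may take $q_d>0>q_{d-3}$. Then $qr\ge0$ on $I$, and

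$$0<\langle q,r\rangle=q_{d-3}\langle r,y^{d-3}\rangle.$$

Thus $k_{d-1}\langle r,y^{d-3}\rangle>0$. So $N^*=k_0+k_{d-1}y^{d-1}+k_dy^d$ is a trap for $-y^2-k_1y$, whose vertex is

$$x_0(\zeta)=\zeta-k_1/2>\zeta.$$

Let $\zeta\to-\infty$ and substitute $y=|\zeta|t$. The four zeros tend to $t=1$. Every limit point $(\kappa_j)$ of the normalized vector $(k_j|\zeta|^j)_{j\in\Lambda}$ therefore satisfies $\sum_j\kappa_jj^l=0$ for $0\le l\le3$. Hence $\kappa_j$ is proportional to $\prod_{i\in\Lambda\setminus\{j\}}(j-i)^{-1}$. This gives

$$\frac{k_1}{|\zeta|}\to\frac{\kappa_1}{\kappa_2}=-\frac{2(d-3)}{d-1},\qquad\text{so}\qquad\frac{x_0(\zeta)}{|\zeta|}\to-\frac2{d-1}.$$

By the intermediate value theorem, $x_0(\zeta)$ takes every value in $(-\infty,x_-)$. ∎

**Lemma 6.3 (Stability).** *The set of $f\in\mathcal P_d$ which have a trap is open.*

*Proof of Lemma 6.3.* Write the orthogonal projection of $f$ onto $T_\zeta$ as $c+\alpha_0y^d+\alpha_1y^{d-1}+\alpha_2y^{d-2}$. The coefficients are smooth in $(\zeta,f)$. A trap is a solution of $\alpha_2=0$ which satisfies a strict inequality. By the implicit function theorem, it suffices to show that $\partial_\zeta\alpha_2\ne0$ at a trap.

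There, the $\zeta$-derivative $D$ of the projection lies in $T_\zeta$, and its coefficient of $y^{d-2}$ is $\partial_\zeta\alpha_2-(d-1)\alpha_1$. Differentiating the orthogonality relations shows that $D$ is orthogonal to $1,y^{d-1},y^d$ and that $\langle D,y^{d-2}\rangle=(d-2)\langle r^*,y^{d-3}\rangle$. Therefore

$$0\le\|D\|^2=(d-2)\bigl(\partial_\zeta\alpha_2-(d-1)\alpha_1\bigr)\langle r^*,y^{d-3}\rangle.$$

Since $\alpha_1\langle r^*,y^{d-3}\rangle>0$, this excludes $\partial_\zeta\alpha_2=0$. ∎

### 6.2 A region near the trap

Fix a trap and a width $h\ge2$. Parametrize the unit circle by arc length as $e(\phi)$, with $e(0)$ a positive multiple of $(1,-\zeta)$. Put

$$\gamma(\phi)=\bigl(e(\phi)\cdot(x,1)\bigr)^d\in\mathcal P_d.$$

Near $\phi=0$ we have $\gamma(\phi)=w(\phi)^d(x-p(\phi))^d$ with $w(0)>0$, $p(0)=\zeta$, and $p'(0)\ne0$. Hence $1,\gamma(0),\gamma'(0),\gamma''(0)$ form a basis of $T_\zeta$. Since $d\ge4$, the polynomial $\gamma'''(0)$ is linearly independent of them. We can write

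$$N^*=c^*+m_0\gamma(0)+m\gamma'(0),\qquad\langle r^*,\gamma(\phi)\rangle=\beta\phi^3+O(\phi^4),$$

where

$$\alpha_1=-d\,w(0)^dp'(0)\,m,\qquad\beta=-\tbinom d3w(0)^dp'(0)^3\langle r^*,y^{d-3}\rangle.$$

Thus $m\beta>0$. We orient the circle so that $m>0$ and $\beta>0$.

Use polar coordinates $u_i=\rho_ie(\phi_i)$ with $\rho_i>0$ and $|\phi_i|<1$. With $r=\mathcal N^\theta-f$, define

$$A_i=v_i\rho_i^d,\qquad G(\phi)=\langle r,\gamma(\phi)\rangle,\qquad E=\langle r,1\rangle,$$

$$X_i=A_iG(\phi_i),\qquad Y_i=A_iG'(\phi_i),\qquad K_i=v_i^{-2}+d^2\rho_i^{-2}.$$

Then $\mathcal N^\theta=c+\sum_iA_i\gamma(\phi_i)$. After rescaling time by a factor of two, gradient flow reads

$$\dot v_i=-\frac{X_i}{v_i},\quad\dot\rho_i=-\frac{d\,X_i}{\rho_i},\quad\dot\phi_i=-\frac{Y_i}{\rho_i^2},\quad\dot c=-E,\quad\text{so that}\quad\dot A_i=-K_iX_iA_i. \tag{6.1}$$

Neurons $1$ and $2$ will merge. We measure their scale and their squared speed, together with that of $c$, by

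$$\epsilon=\frac m{2|A_1|},\qquad\rho=\rho_1,\qquad W=E^2+\sum_{i=1}^2\bigl(K_iX_i^2+\rho_i^{-2}Y_i^2\bigr).$$

For small $\epsilon_0>0$, let $\Omega$ be the open set of parameters satisfying

- **(a)** $A_1<0$ and $\epsilon<\epsilon_0$;
- **(b)** $\mathcal L<\|r^*\|^2+1$, and $|\rho_i^2-dv_i^2|<1$ for $i=1,2$;
- **(c)** $|A_1+A_2|<|A_1|/2$, $\ |\phi_1+\epsilon|<\epsilon/2$, and $|\phi_2-\epsilon|<\epsilon/2$;
- **(d)** $v_i,\rho_i\in(\frac12,2)$ and $|\phi_i-\epsilon|<\epsilon/2$ for $i\ge3$;
- **(e)** $\rho^2W<\epsilon^3$.

All estimates below are uniform on the closure $\overline\Omega$, with constants independent of $\epsilon_0$, and $o(\cdot)$ refers to $\epsilon\to0$. For $i=1,2$, the defining conditions give

$$|v_i|\asymp\rho_i\asymp\epsilon^{-1/(d+1)},\quad K_i\asymp\rho^{-2},\quad E,X_i,Y_i=O(\epsilon^{3/2}),\quad G(\phi_i),G'(\phi_i)=O(\epsilon^{5/2}). \tag{6.2}$$

**Lemma 6.4 (Shape of the residual).** *On $\overline\Omega$ the following hold.*

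1. *$\mathcal N^\theta-N^*=O(\epsilon)$, $\ c-c^*=O(\epsilon)$, $\ A_1+A_2=O(1)$, $\ \phi_1=-\epsilon+o(\epsilon)$, and $\phi_2=\epsilon+o(\epsilon)$.*
2. *For $|\phi|\le2\epsilon$,*
$$G(\phi)=O(\epsilon^{5/2}),\qquad G'(\phi)=3\beta(\phi^2-\epsilon^2)+o(\epsilon^2),\qquad G''(\phi)=6\beta\phi+o(\epsilon).$$
3. *$X_1+X_2=-2m\beta\epsilon^2+o(\epsilon^2)$.*

*Proof of Lemma 6.4.* By (b), each derivative of $G$ is bounded. Let $z=(\phi_1+\phi_2)/2$. Since $\phi_2-\phi_1\ge\epsilon$, (6.2) gives

$$G''(z)=\frac{G'(\phi_2)-G'(\phi_1)}{\phi_2-\phi_1}+O(\epsilon^2)=O(\epsilon^{3/2}).$$

On $[-2\epsilon,2\epsilon]$ we therefore have $G''=O(\epsilon)$, $G'=O(\epsilon^2)$, and $G=O(\epsilon^{5/2})$.

Put $M_k=\sum_{i=1}^hA_i\phi_i^k$. Taylor's formula yields $\mathcal N^\theta-N^*=D+O(\epsilon^2)$, where

$$D=(c-c^*)+(M_0-m_0)\gamma(0)+(M_1-m)\gamma'(0)+\tfrac12M_2\gamma''(0)\in T_\zeta.$$

The four coefficients are $O(\|D\|)$. Since $D\perp r^*$,

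$$\|D\|^2=\langle D,r\rangle+O(\epsilon^2\|D\|)=\tfrac12M_2G''(0)+O(\epsilon^{3/2}\|D\|). \tag{6.3}$$

It follows that $\|D\|=O(\epsilon)$. This proves the first three assertions of item 1. It also gives $G'''=6\beta+O(\epsilon)$ on $[-2\epsilon,2\epsilon]$, so on this interval

$$G''(\phi)=6\beta(\phi-z)+O(\epsilon^{3/2}). \tag{6.4}$$

Next, $M_1=m+O(\epsilon)$ and $M_1=|A_1|(\phi_2-\phi_1)+O(\epsilon)$. Hence $\phi_2-\phi_1=2\epsilon+O(\epsilon^2)$, and

$$M_2=|A_1|(\phi_2^2-\phi_1^2)+O(\epsilon^2)=2mz+O(\epsilon^2).$$

Inserting this and (6.4) into (6.3) gives $0\le-6m\beta z^2+O(\epsilon^{5/2})$. Because $m\beta>0$, we get $z=O(\epsilon^{5/4})$, which completes item 1.

Item 2 follows by integrating (6.4) from $\phi_1$. A second integration gives $G(\phi_2)-G(\phi_1)=-4\beta\epsilon^3+o(\epsilon^3)$. Item 3 now follows from

$$X_1+X_2=|A_1|\bigl(G(\phi_2)-G(\phi_1)\bigr)+(A_1+A_2)G(\phi_2).$$

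∎

### 6.3 Decay of the speed

**Lemma 6.5.** *There are $c_1,C_1>0$ such that, for small $\epsilon_0$, the flow (6.1) satisfies $\dot W\le-c_1\rho^{-2}W+C_1\epsilon^4$ on $\overline\Omega$.*

*Proof of Lemma 6.5.* Split $\dot r=P+F$, where

$$P=\dot c+\sum_{i=1}^2\bigl(\dot A_i\gamma(\phi_i)+A_i\dot\phi_i\gamma'(\phi_i)\bigr)$$

and $F$ is the contribution of the neurons $i\ge3$. By (d) and Lemma 6.4, $F=O(\epsilon^2)$. From (6.1) we obtain $\dot E=\langle\dot r,1\rangle$ and

$$\dot X_i=A_i\langle\dot r,\gamma(\phi_i)\rangle-K_iX_i^2-\rho_i^{-2}Y_i^2,$$

$$\dot Y_i=A_i\langle\dot r,\gamma'(\phi_i)\rangle-K_iX_iY_i-\rho_i^{-2}A_iG''(\phi_i)Y_i.$$

For $i=1,2$, the time derivatives of $K_i$ and $\rho_i^{-2}$ are $O(\rho^{-4}|X_i|)$. Using (6.2) for the terms which are cubic in $X_i,Y_i$, we find

$$\tfrac12\dot W=-\langle P+F,P\rangle-\sum_{i=1}^2\rho_i^{-4}A_iG''(\phi_i)Y_i^2+O(\epsilon^{3/2}\rho^{-2}W).$$

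Lemma 6.4 gives $A_iG''(\phi_i)=3m\beta+o(1)$ for $i=1,2$. Hence, for some $c_2>0$,

$$\dot W\le-c_2\bigl(\|P\|^2+\rho^{-4}(Y_1^2+Y_2^2)\bigr)+O(\epsilon^4)+O(\epsilon^{3/2}\rho^{-2}W). \tag{6.5}$$

It remains to control $E$ and $X_i$ by $P$. Consider the constant $1$ and the divided differences

$$\gamma[\phi_1],\quad\gamma[\phi_1,\phi_1],\quad\gamma[\phi_1,\phi_1,\phi_2],\quad\gamma[\phi_1,\phi_1,\phi_2,\phi_2].$$

As $\epsilon\to0$, these five polynomials converge to linearly independent ones. By Newton's interpolation formula, $P$ is a linear combination of them, and its first two coefficients are $\dot c$ and $\dot A_1+\dot A_2$. Therefore

$$|E|+\Bigl|\sum_{i=1}^2K_iA_i^2G(\phi_i)\Bigr|=O(\|P\|).$$

The weights $K_iA_i^2\asymp\rho^{-2}\epsilon^{-2}$ are positive, and $G(\phi_2)-G(\phi_1)=O(\epsilon^3)$. Thus $G(\phi_i)=O(\epsilon^3+\rho^2\epsilon^2\|P\|)$, and so $X_i=O(\epsilon^2+\rho^2\epsilon\|P\|)$ for $i=1,2$. It follows that

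$$\rho^{-2}W=O\bigl(\|P\|^2+\rho^{-4}(Y_1^2+Y_2^2)+\epsilon^4\bigr).$$

Together with (6.5), this proves the claim. ∎

### 6.4 Attraction at every width

**Proposition 6.6.** *Let $(\zeta,N^*)$ be a trap for $f$ and let $h\ge2$. Then all trajectories starting in some non-empty open set satisfy $\mathcal N^{\Theta_t}\to N^*$ and $|\Theta_t|\asymp(1+t)^{1/(2d+4)}$.*

*Proof of Proposition 6.6.* Fix a small $\epsilon_0$, and then a much smaller $\epsilon_1$. Let $\Omega'$ be the open set of points of $\Omega$ with $\epsilon<\epsilon_1$ and $v_i,\rho_i\in(\frac34,\frac54)$ for $i\ge3$.

*Step 1: $\Omega'$ is not empty.* For small $\tau>0$, put $\phi_1=-\tau$ and $\phi_i=\tau$ for $i\ge2$. Put $v_i=\rho_i=1$ for $i\ge3$. By varying $c,A_1,A_2$, we obtain every linear combination of

$$1,\qquad\tfrac12\bigl(\gamma(\tau)+\gamma(-\tau)\bigr)=\gamma(0)+O(\tau^2),\qquad\tfrac1{2\tau}\bigl(\gamma(\tau)-\gamma(-\tau)\bigr)=\gamma'(0)+O(\tau^2).$$

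Impose $E=G(\tau)=G'(\tau)=0$. This is a linear system for the three coefficients. Its matrix tends to the Gram matrix of $1,\gamma(0),\gamma'(0)$, and $(c^*,m_0,m)$ solves it up to $O(\tau^2)$. The exact solution therefore satisfies

$$\mathcal N^\theta=N^*+O(\tau^2),\qquad A_1=-\frac m{2\tau}+O(1),\qquad A_2=\frac m{2\tau}+O(1),\qquad\epsilon=\tau+O(\tau^2).$$

Realize $A_1$ and $A_2$ with $\rho_i^2=dv_i^2$. Since $G'(0)$ and $G''(0)$ are $O(\tau^2)$, both $G(-\tau)=G(-\tau)-G(\tau)$ and $G'(-\tau)=G'(-\tau)-G'(\tau)$ are $O(\tau^3)$. Hence $\rho^2W=O(\tau^4)$, and the point lies in $\Omega'$ for small $\tau$.

*Step 2: Trajectories starting in $\Omega'$ stay in $\Omega$.* Suppose that $t_*$ is a first exit time. We show that (a) to (e) still hold strictly at $t_*$.

Let $Q=v_1^2+v_2^2\asymp\epsilon^{-2/(d+1)}$. On $[0,t_*]$, Lemma 6.4 gives

$$\dot Q=-2(X_1+X_2)\asymp\epsilon^2\asymp Q^{-(d+1)}. \tag{6.6}$$

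So $Q$ increases and $\epsilon=O(\epsilon_1)$, which proves (a). Condition (b) is preserved by Lemma 2.3, and (c) follows from Lemma 6.4.

For $i\ge3$ we have

$$|\dot v_i|+|\dot\rho_i|=O(\epsilon^{5/2})=O\bigl(Q^{-(d+1)/4}\dot Q\bigr).$$

Since $d\ge4$, the total change of $v_i$ and $\rho_i$ is $O(Q(0)^{-(d-3)/4})$. This is less than $\frac14$ for small $\epsilon_1$, which proves the first part of (d).

By (6.1) and (6.2),

$$|\dot\epsilon|/\epsilon+|\dot\rho|/\rho=O(\rho^{-2}\epsilon^{3/2}). \tag{6.7}$$

For $i\ge3$ we have $\dot\phi_i=-v_i\rho_i^{d-2}G'(\phi_i)$. By Lemma 6.4, this gives $\dot\phi_i\asymp\epsilon^2$ when $\phi_i=\epsilon/2$, and $-\dot\phi_i\asymp\epsilon^2$ when $\phi_i=3\epsilon/2$. Since $\dot\epsilon=o(\epsilon^2)$, neither boundary can be reached from inside. This completes (d).

Finally, suppose that $\rho^2W=\epsilon^3$ at $t_*$. Lemma 6.5 and (6.7) then give, at $t_*$,

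$$\frac{\mathrm d}{\mathrm dt}\log\frac{\rho^2W}{\epsilon^3}\le\rho^{-2}\bigl(-c_1+C_1\rho^4\epsilon+O(\epsilon^{3/2})\bigr)<0,$$

because $\rho^4\epsilon\asymp\epsilon^{(d-3)/(d+1)}$ is small. This contradicts (e) on $[0,t_*)$. Hence there is no exit time.

*Step 3: Asymptotics.* Now (6.6) holds for all $t\ge0$. Thus $Q\asymp(1+t)^{1/(d+2)}$, with constants depending on the initial value, and $\epsilon\to0$. Lemma 6.4 yields $\mathcal N^{\Theta_t}\to N^*$. The outer bias and the neurons $i\ge3$ stay bounded, so $|\Theta_t|\asymp Q^{1/2}$. ∎

*Proof of Theorem 1.2.* Let $\mathcal U$ be the set of $f\in\mathcal P_d$ which have a trap. It is open by Lemma 6.3, and item 1 is Lemma 6.2.

If $f$ is affine and non-constant, then $f+\eta x^2\in\mathcal U$ for all small $\eta\ne0$. Every quadratic is a limit of realization functions of width two, because

$$\frac{n^2}{d(d-1)}\Bigl[\Bigl(1+\frac{x-x_0}n\Bigr)^d+\Bigl(1-\frac{x-x_0}n\Bigr)^d-2\Bigr]\to(x-x_0)^2.$$

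Since $\mathcal U$ is open, this proves item 2. It also shows that the infimum of the loss is zero for quadratic targets and $h\ge2$.

Item 3 follows from Proposition 6.6, since Definition 6.1 forces $r^*\ne0$. ∎
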